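# A Deficiency-Zero Criterion for Reduced Hamilton-Jacobi Reachability Analysis of Two-Timescale Reaction Networks, with Application to Biological Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability (HJR) is practical only in low dimension, so one would like to replace the fast species of a biochemical model by their steady state before solving the game. Players who act on the fast timescale can defeat this reduction. We determine the fast networks on which they never can. Call a game admissible if its data are regular, its fast state stays in a compact set, and its fast steady state is unique and nondegenerate. Consider a network with $n$ fast states, analytic rate laws, and a stable operating point. The reduction gives the correct limit in every admissible game, whatever the slow states read from the rate laws, if and only if two conditions hold. Reactions that share an input must have proportional rate laws, and the rate laws and constants must span a space of dimension $n+1$. Under these conditions, we bound the finite-horizon reachable sets and tubes of slow targets from both sides. The margin is $O(\varepsilon)$ for affine inputs in polytopes and $O(\sqrt\varepsilon)$ in general, even if the steady state is unstable. We also construct a near-optimal controller that measures only the slow state.

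## I. INTRODUCTION

Hamilton-Jacobi reachability (HJR) computes the states from which a controller can reach a target, or remain safe, against every disturbance [1]. It does so by solving a differential game on a grid, which restricts it to a handful of state variables.

Biochemical models have many more variables than this, but most of them are often fast. The usual remedy is to set the fast species to their steady state. Singular perturbation theory justifies this step when the inputs vary slowly. In a game, however, either player may switch as quickly as the fast species respond. The fast state then need not settle, and the reduced model can certify a state from which the controller loses.

A modeler therefore needs to know, from the list of reactions, whether a fast network can be eliminated. This paper gives a necessary and sufficient condition for the elimination to be valid in every admissible game on the network.

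### A. Background and prior work

Gardner and Cruz showed that reducing a singularly perturbed (SP) game and solving it need not commute, and called a game well-posed when they do [2]. Khalil and Kokotović related this property to the players' information [3]. For nonlinear zero-sum games, Gaitsgory [4] and Alvarez and Bardi [5] identified the true limit through a long-run game in the fast variables. Convergence rates are studied in [6]. That auxiliary game has the dimension one was hoping to avoid.

The closest work is that of Hirsch and Herbert [7]. They proved well-posedness, without a rate, for systems
$$\dot{\mathbf z}=f(\mathbf z,\mathbf u,\mathbf d)+M(\mathbf z)A(\mathbf z,\mathbf u,\mathbf d)\mathbf y,\qquad \varepsilon\dot{\mathbf y}=g(\mathbf z,\mathbf u,\mathbf d)+A(\mathbf z,\mathbf u,\mathbf d)\mathbf y, \tag{1}$$
with $A$ quadratically stable and Isaacs' condition for the reduced model. Here the fast dynamics are affine in $\mathbf y$, and $A$ cancels from the reduced model. An input that enters through $A$ therefore cannot redirect flux from one product to another. They also asked when a controller designed on the reduced model works on the full one. For a fixed smooth feedback and no adversary, safety certificates are lifted in [8].

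We use several existing ideas. Value functions that are linear in the state are familiar from stochastic games [9] and from positive and compartmental systems [10]–[12]. Our coupling of two games follows the guide construction of Krasovskii and Subbotin [13]. The role of differences of convex functions in our first-order estimate parallels their role in pathwise Hamilton-Jacobi equations [14]. That oscillating inputs can outperform constant ones is the basis of periodic control [15]; see [16] for recent results on cascades.

### B. Contributions

First, we characterize the networks, with analytic rate laws and a stable operating point, on which every admissible game is well-posed. To our knowledge, no such characterization was known. Second, for these networks we give two-sided bounds on reachable sets and tubes, of optimal order for affine games, and a controller that ignores the fast state. Neither stability nor Isaacs' condition is needed for these guarantees. Finally, we show that a single sinusoidal disturbance can produce a false safety certificate on networks of positive deficiency that meet a controllability condition. We also show that no algorithm decides whether the reduction is correct for an individual game.

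## II. SYSTEM DESCRIPTION

### A. Reaction network

Let $\Omega\subseteq\mathbb R^n$ be open and connected. It is the state space of the fast species once conservation laws have been eliminated. A *network* consists of reactions $r=0,\dots,m$, each with a reaction vector $\nu_r\in\mathbb R^n$ and a real-analytic rate law $\phi_r:\Omega\to\mathbb R$. Reaction $0$ is a placeholder for the purely slow dynamics, with $\phi_0=1$ and $\nu_0=0$.

The reactions are partitioned into *groups*, and $j(r)$ denotes the group of $r$. Reactions in one group respond to the same inputs. For rate constants $\kappa\in\mathbb R^{m+1}$, let
$$G(\kappa,y)=\sum_r\kappa_r\phi_r(y)\nu_r .$$

**Definition 1.** The *rate-law deficiency* of the network is
$$\delta=\dim\operatorname{span}\{\phi_0,\dots,\phi_m\}-n-1 .$$
The network is *local* if the rate laws within each group are positive multiples of one another. An *operating point* is a pair $(\kappa^0,y^0)$ such that all $\kappa_r^0$ and $\phi_r(y^0)$ are positive, $G(\kappa^0,y^0)=0$, and $J=D_yG(\kappa^0,y^0)$ is Hurwitz.

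We say that a network is *mass-action* if every $\phi_r$ is a monomial in $y$. Then $\delta$ is the number of distinct nonempty fast reactant complexes minus the number of fast species. This count is close to the reactant deficiency of [17]. It is not the Horn-Feinberg deficiency.

### B. Singularly perturbed system

A *game on the network* gives each group $j$ a control $u_j\in\mathcal U_j$ and a disturbance $d_j\in\mathcal D_j$. These sets are nonempty compact subsets of Euclidean spaces, and $\mathcal U=\prod_j\mathcal U_j$, $\mathcal D=\prod_j\mathcal D_j$. The slow state $\mathbf z\in\mathbb R^{n_z}$ and the fast state $\mathbf y$ obey
$$\dot{\mathbf z}=f(\mathbf z,\mathbf y,\mathbf u,\mathbf d):=\sum_r c_r(\mathbf z,\mathbf u_{j(r)},\mathbf d_{j(r)})\,\phi_r(\mathbf y), \tag{2}$$
$$\varepsilon\dot{\mathbf y}=g(\mathbf z,\mathbf y,\mathbf u,\mathbf d):=\sum_r k_r(\mathbf z,\mathbf u_{j(r)},\mathbf d_{j(r)})\,\phi_r(\mathbf y)\,\nu_r . \tag{3}$$
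The $k_r\ge0$ are rate constants. The *read-outs* $c_r\in\mathbb R^{n_z}$ describe the slow species that a reaction produces, consumes, or catalyzes. The game is *admissible* if it satisfies the following assumptions.

**Assumption 1 (Regularity).** The functions $k_r$ and $c_r$ are continuous, and locally Lipschitz in $z$ uniformly in the inputs. For some $K$, $\|c_r\|\le K(1+\|z\|)$.

**Assumption 2 (Bounded fast state).** There is a nonempty compact $\mathcal Y\subset\Omega$ on which all $\phi_r\ge0$ and which no solution $\mathbf y$ leaves.

**Assumption 3 (Nondegenerate steady state).** For each $z$ and each $\kappa\in\mathcal K(z):=\operatorname{conv}k(z,\mathcal U,\mathcal D)$, the field $G(\kappa,\cdot)$ has exactly one zero $y^*(\kappa)$ in $\mathcal Y$, and $D_yG$ is invertible there.

The game is *affine* if the input sets are polytopes and all $k_r,c_r$ are affine in $(u,d)$.

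### C. Description of the differential game

We use the information pattern of [7]. Play starts at time $t<0$ from $(z,y)\in\mathbb R^{n_z}\times\mathcal Y$ and ends at time $0$. Input signals are measurable. A *strategy* $\gamma$ maps control signals to disturbance signals non-anticipatively: controls that agree a.e. on $[t,s)$ have images that agree a.e. on $[t,s)$. The disturbance chooses $\gamma$, the controller then chooses $\mathbf u$, and $\mathbf z^{\mathbf u,\gamma}$ is the resulting slow trajectory.

### D. Reachable sets, tubes, and the value function

For a target $\mathcal S\subseteq\mathbb R^{n_z}$, the backward reachable set is
$$\mathrm{BRS}_\varepsilon(t;\mathcal S)=\{(z,y)\mid\forall\gamma\ \exists\mathbf u\ \ \mathbf z^{\mathbf u,\gamma}(0)\in\mathcal S\}.$$
The reachable tube $\mathrm{BRT}_\varepsilon$ instead requires $\mathbf z^{\mathbf u,\gamma}(s)\in\mathcal S$ for some $s\in[t,0]$. The stay tube $\mathrm{BST}_\varepsilon$ requires it for all such $s$. For a Lipschitz payoff $\ell:\mathbb R^{n_z}\to\mathbb R$, the value function is
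$$V_\varepsilon(t,z,y)=\sup_\gamma\inf_{\mathbf u}\ell(\mathbf z^{\mathbf u,\gamma}(0)).$$

### E. Reduced model

Setting the fast state to its steady state gives
$$\dot{\bar{\mathbf z}}=F(\bar{\mathbf z},\bar{\mathbf u},\bar{\mathbf d}),\qquad F(z,u,d):=f\big(z,y^*(k(z,u,d)),u,d\big). \tag{4}$$
A bar marks the signals, strategies, sets, and value of this model. A game is *well-posed* if $V_\varepsilon(t,z,y)\to\bar V(t,z)$ as $\varepsilon\to0^+$, for every Lipschitz $\ell$, $t<0$, $z$, and $y\in\mathcal Y$.

On a local network, each group has a single rate law $\varphi_j$ up to scale, so
$$f=\sum_j\varphi_j(y)f_j(z,u_j,d_j),\qquad g=\sum_j\varphi_j(y)g_j(z,u_j,d_j).$$
If also $\delta=0$, choose a basis $1,\psi_1,\dots,\psi_n$ of the span of the rate laws, and write $\varphi_j=a_j+b_j^\top\psi$. Define
$$h_j(z,\lambda,p)=\min_{u_j}\max_{d_j}\big(\lambda^\top f_j+p^\top g_j\big).$$
Lemma 3 shows that the reduced Hamiltonian $H(z,\lambda)=\min_u\max_d\lambda^\top F$ is found by solving $n$ equations for $p\in\mathbb R^n$:
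$$\sum_jh_j(z,\lambda,p)\,b_j=0,\qquad H(z,\lambda)=\sum_ja_jh_j(z,\lambda,p). \tag{5}$$
No grid in $y$ is involved.

## III. RESULTS

Theorem 1 is the characterization. It rests on two lemmas, proved in the Appendix. The first says that each of the two games can imitate the other.

**Lemma 1.** *Consider an admissible game on a local network with $\delta=0$. Let $T>0$ and let $\mathcal Z\subset\mathbb R^{n_z}$ be compact. There is a $C$ such that, with*
$$\rho_\varepsilon=C\varepsilon\ \text{ for an affine game},\qquad\rho_\varepsilon=C\sqrt\varepsilon\ \text{ otherwise},$$
*the following hold for all $\varepsilon\in(0,1]$, $t\in[-T,0)$, and $(z,y)\in\mathcal Z\times\mathcal Y$.*

*(a) For every $\gamma$ there is a $\bar\gamma$ such that every $\bar{\mathbf u}$ has a $\mathbf u$ with*
$$\max_{s\in[t,0]}\|\mathbf z^{\mathbf u,\gamma}(s)-\bar{\mathbf z}^{\bar{\mathbf u},\bar\gamma}(s)\|\le\rho_\varepsilon . \tag{6}$$

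*(b) For every $\bar\gamma$ there is a $\gamma$ such that every $\mathbf u$ has a $\bar{\mathbf u}$ satisfying (6).*

**Lemma 2.** *Suppose a network has an operating point, and either is not local or has $\delta\ne0$. Then there are $\Delta>0$ and two admissible affine games on it, with $n_z=1$ and a common $\mathcal Y$, with the following property. For $\ell(z)=z$, their errors $\bar V(t,0)-V_\varepsilon(t,0,y)$ sum to $\Delta|t|$ for all $\varepsilon>0$, $t<0$, and $y\in\mathcal Y$. The games can be chosen with contracting fast dynamics and with rate constants confined to arbitrarily short intervals.*

**Theorem 1.** *For a network with an operating point, the following are equivalent.*

1. *The network is local and $\delta=0$.*
2. *Every admissible game on it is well-posed.*
3. *Every admissible affine game on it is well-posed.*

*Moreover, under condition 1, with or without an operating point, every admissible game satisfies*
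$$|V_\varepsilon(t,z,y)-\bar V(t,z)|\le\operatorname{Lip}(\ell)\,\rho_\varepsilon \tag{7}$$
*for $\varepsilon,t,z,y$ and $\rho_\varepsilon$ as in Lemma 1.*

*Proof.* Assume condition 1. Given $\gamma$, take $\bar\gamma$ from Lemma 1(a). Then
$$\inf_{\mathbf u}\ell(\mathbf z^{\mathbf u,\gamma}(0))\le\inf_{\bar{\mathbf u}}\ell(\bar{\mathbf z}^{\bar{\mathbf u},\bar\gamma}(0))+\operatorname{Lip}(\ell)\rho_\varepsilon\le\bar V(t,z)+\operatorname{Lip}(\ell)\rho_\varepsilon .$$
Taking the supremum over $\gamma$ gives one half of (7). Lemma 1(b) gives the other. Thus 1 implies 2, which contains 3.

If 1 fails, the two errors in Lemma 2 cannot both tend to zero, so 3 fails. ∎

The order $\varepsilon$ cannot be improved. For $\varepsilon\dot{\mathbf y}=1-\mathbf y$, $\dot{\mathbf z}=\mathbf y$, and $\ell(z)=z$, we have $V_\varepsilon-\bar V=\varepsilon(y-1)(1-e^{t/\varepsilon})$.

Since (6) concerns whole trajectories, it also bounds the tubes from both sides. Let $\mathcal S^+$ be the set of points at distance at most $\rho_\varepsilon$ from $\mathcal S$. Let $\mathcal S^-$ be the set of points whose closed $\rho_\varepsilon$-ball lies in $\mathcal S$.

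**Corollary 1.** *In the setting of Lemma 1, for $\mathrm R$ any of $\mathrm{BRS}$, $\mathrm{BRT}$, and $\mathrm{BST}$,*
$$\big(\bar{\mathrm R}(t;\mathcal S^-)\cap\mathcal Z\big)\times\mathcal Y\ \subseteq\ \mathrm R_\varepsilon(t;\mathcal S)\cap(\mathcal Z\times\mathcal Y)\ \subseteq\ \bar{\mathrm R}(t;\mathcal S^+)\times\mathcal Y .$$

*Proof.* For the first inclusion, pass from $\gamma$ to $\bar\gamma$ by Lemma 1(a), choose a winning $\bar{\mathbf u}$, and take the corresponding $\mathbf u$. The second follows in the same way from Lemma 1(b). ∎

The remaining results are proved in the Appendix. The first addresses the controller question of [7] for our networks.

**Theorem 2.** *In the setting of Lemma 1, fix a Lipschitz $\ell$, and divide $[t,0]$ into equal steps of length $\tau\le1$. There is a sample-and-hold controller that is built from $\bar V$ and (5), measures only $\mathbf z$, and does not depend on $\varepsilon$, such that*
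$$\ell(\mathbf z(0))\le\bar V(t,z)+C\sqrt{\varepsilon+\tau}$$
*for every disturbance signal. The constant $C$ depends only on the game, $\ell$, $T$, and $\mathcal Z$.*

The counterexamples of Lemma 2 use both players, and their reduced models violate Isaacs' condition. Under a controllability hypothesis, positive deficiency already causes failure with one player, for whom Isaacs' condition is automatic. The failure is then in the unsafe direction.

**Theorem 3.** *Suppose $\delta>0$, and suppose there is an operating point at which $(J,\nu_r)$ is controllable whenever $\nu_r\ne0$. Then there is an admissible game with no control, one disturbance $d\in[-1,1]$, and a scalar read-out quadratic in $d$, such that for $\ell(z)=z$,*
$$\bar V(t,0)<0<\liminf_{\varepsilon\to0^+}V_\varepsilon(t,0,y)\qquad\text{for all }t<0,\ y\in\mathcal Y .$$
*A mass-action network has such an operating point whenever it has one with $y^0$ positive and $J$ irreducible.*

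**Remark 1.** Theorem 1 concerns all games on a network. A particular game on another network may still be well-posed. The class (1) is an example: it allows shared inputs but restricts the read-out to the form $MA$. The next theorem shows that, without this restriction, there is no general test for individual games. A related result for unobservable Markov decision processes appears in [18].

**Theorem 4.** *Consider admissible affine games with rational coefficients and no control, of the form*
$$\dot{\mathbf z}=c(\mathbf d)^\top\mathbf y,\qquad\varepsilon\dot{\mathbf y}=g(\mathbf d)+A(\mathbf d)\mathbf y,\qquad\mathcal D=[0,1]^6,$$
*where $A(d)+A(d)^\top\prec0$ on $\mathcal D$ and $0\in\mathcal Y$. For $\ell(z)=z$, no algorithm decides whether $V_\varepsilon(-1,0,0)\to\bar V(-1,0)$.*

## IV. EXAMPLES

### A. Metabolic network with uncertain branch points

Metabolite $i$ is supplied at a bounded rate $k_{i0}$, converted to metabolite $l$ at rate $k_{li}y_i$, and exported at rate $k_{0i}y_i$. The slow state obeys $\dot{\mathbf z}=c_0+\sum_ic_i\mathbf y_i$. The coefficients $k_{li}$, $k_{0i}$, and $c_i$ may depend on $(z,u_i,d_i)$, subject to Assumption 1. The supply rates and $c_0$ depend on $(z,u_0,d_0)$. Unlike in the metabolic example of [7], the players can shift flux between competing products at every node.

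Suppose the conversion and export constants that are present lie in a fixed compact interval of positive numbers, and every metabolite has a path to an export. A fixed fraction of the mass then leaves in each unit of fast time. Assumptions 2 and 3 follow, with $\mathcal Y$ the closure of the set reachable from any nonempty compact set of nonnegative states under all rates within these bounds.

The rate laws are $1,y_1,\dots,y_n$, so the network is local and $\delta=0$. Equation (5) becomes
$$p_i=\min_{u_i}\max_{d_i}\frac{\lambda^\top c_i+\sum_{l\ge1}k_{li}p_l}{\sum_{l\ge0}k_{li}},\qquad H=\min_{u_0}\max_{d_0}\Big(\lambda^\top c_0+\sum_{i\ge1}k_{i0}p_i\Big).$$
For an acyclic network, one backward sweep evaluates $H$.

Enzyme and promoter models in the linear framework [19] have rate laws $y_1,\dots,y_n$ and $1-\sum_iy_i$, so they also have $\delta=0$. They are local when each input acts on the transitions out of a single state.

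### B. Autocatalytic oscillator

The Brusselator has fast dynamics
$$\varepsilon\dot{\mathbf y}_1=k_1-(k_2+k_4)\mathbf y_1+k_3\mathbf y_1^2\mathbf y_2,\qquad\varepsilon\dot{\mathbf y}_2=k_2\mathbf y_1-k_3\mathbf y_1^2\mathbf y_2 .$$
Give each reaction its own inputs, with $k_r\in[a,b]\subset(0,\infty)$. Checking each face shows that
$$\mathcal Y=\{y_1\ge a/(2b),\ \ 0\le y_2\le2b^2/a^2,\ \ y_1+y_2\le2b^2/a^2+b/a\}$$
is invariant. It contains the unique steady state $(k_1/k_4,\ k_2k_4/(k_1k_3))$, where the Jacobian has determinant $k_3k_4y_1^2>0$.

The rate laws are $1$, $y_1$, and $y_1^2y_2$, so $\delta=0$, and (7) holds for read-outs of these rate laws. This remains true when $k_2>k_4+k_3k_1^2/k_4^2$. The steady state is then repelling, and the fast species oscillate around it.

### C. Pathway with a dimerization step

Consider
$$\varepsilon\dot{\mathbf y}_1=3-\mathbf d\,\mathbf y_1,\qquad\varepsilon\dot{\mathbf y}_2=\mathbf d\,\mathbf y_1-\mathbf y_2-2\mathbf y_2^2,\qquad\dot{\mathbf z}=\mathbf y_2^2,$$
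with $d\in[1,2]$ and $z$ the amount of a toxic dimer. The rate laws are $1,y_1,y_2,y_2^2$, so $\delta=1$. The steady state has $y_2=1$ for every $d$, and the reduced model $\dot{\bar{\mathbf z}}=1$ predicts that the disturbance has no effect. In the SP system,
$$\dot{\mathbf z}=1+\tfrac15(\mathbf y_2-1)^2-\tfrac25\varepsilon(\dot{\mathbf y}_1+\dot{\mathbf y}_2).$$
Let the disturbance be continuous, nonconstant, and periodic in fast time. The cascade converges to a periodic solution. On it $\mathbf y_2\not\equiv1$, since otherwise $\mathbf y_1$ and then $\mathbf d$ would be constant. The mean production rate therefore exceeds $1$ by an amount independent of $\varepsilon$.

## V. CONCLUSION

For a fast network with analytic rate laws and an operating point, steady-state reduction is correct in every admissible game exactly when the network is local and has rate-law deficiency zero. For mass-action kinetics, both conditions can be read from the list of reactions. When they hold, the reduced model gives two-sided reachability bounds and a near-optimal controller.

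Our targets involve only the slow state, and our constant in the $O(\varepsilon)$ bound can be exponential in the number of inputs. Treating constraints on the fast species and improving this constant are natural next steps.

## APPENDIX

In parts A, C, and D, we work in the setting of Lemma 1. By Assumptions 1 and 2, all slow trajectories of both models stay in a closed ball $\mathcal B$. The letter $C$ denotes constants that depend only on the game, $T$, and $\mathcal Z$.

The map $y^*$ has a closed graph on the compact set $\bigcup_{z\in\mathcal B}\mathcal K(z)$ and takes values in $\mathcal Y$, so it is continuous. By the implicit function theorem, it agrees locally with a smooth function. Hence $F$ is continuous, and Lipschitz in $z\in\mathcal B$ uniformly in the inputs.

### A. Boundary Layer Model

With $z$ frozen, the fast game with running cost $\lambda^\top f$ can be solved by a linear function of $y$.

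**Lemma 3.** *For $z\in\mathcal B$ and $\lambda\in\mathbb R^{n_z}$, the first equation of (5) has a unique solution $p=p(z,\lambda)$, and the second equation holds. Moreover,*
$$\|p(z,\lambda)\|\le C\|\lambda\|,\qquad\|p(z,\lambda)-p(z',\lambda')\|\le C\big(\|\lambda-\lambda'\|+\|\lambda\|\|z-z'\|\big). \tag{8}$$
*There are $u^*\in\mathcal U$ and a Borel map $d^*:\mathcal U\to\mathcal D$, depending only on $(z,\lambda)$, such that for all $y\in\mathcal Y$, $u\in\mathcal U$, and $d\in\mathcal D$,*
$$(\lambda^\top f+p^\top g)(z,y,u^*,d)\le H(z,\lambda)\le(\lambda^\top f+p^\top g)(z,y,u,d^*(u)), \tag{9}$$
$$\lambda^\top F(z,u^*,d)\le H(z,\lambda)\le\lambda^\top F(z,u,d^*(u)). \tag{10}$$

*Proof.* Choose any $\tilde g_j\in\operatorname{conv}g_j(z,\mathcal U_j,\mathcal D_j)$, and set $A=\sum_j\tilde g_jb_j^\top$. The groups have independent inputs, so $\mathcal K(z)$ is a product over the groups. Hence, for some $\kappa\in\mathcal K(z)$,
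$$G(\kappa,y)=\sum_j\varphi_j(y)\tilde g_j=\sum_ja_j\tilde g_j+A\psi(y).$$
The Jacobian $A\,D\psi$ is invertible at $y^*(\kappa)$, so $A$ is invertible. These matrices form a compact set as $z$ ranges over $\mathcal B$, so $\|A^{-1}\|\le C$.

Let $\Phi(z,\lambda,p)=\sum_jh_j(z,\lambda,p)b_j$. The difference $h_j(z,\lambda,p)-h_j(z,\lambda,p')$ lies between the minimum and maximum of $g_j^\top(p-p')$ over the inputs. It therefore equals $\tilde g_j^\top(p-p')$ for some $\tilde g_j$ as above. Thus $\Phi(z,\lambda,p)-\Phi(z,\lambda,p')=A^\top(p-p')$, and
$$\|p-p'\|\le C\|\Phi(z,\lambda,p)-\Phi(z,\lambda,p')\|. \tag{11}$$
So $\Phi(z,\lambda,\cdot)$ is continuous and injective with closed range. Its range is also open, by invariance of domain. It is therefore a bijection of $\mathbb R^n$, and has a unique zero.

Taking $p'=0$ in (11) gives the first bound in (8). For the second, apply (11) at $(z',\lambda')$ to $p=p(z,\lambda)$ and $p'=p(z',\lambda')$, and use
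$$\|\Phi(z',\lambda',p)-\Phi(z,\lambda,p)\|\le C\big(\|\lambda-\lambda'\|+(\|\lambda\|+\|p\|)\|z-z'\|\big).$$

Let $u_j^*$ attain the minimum in $h_j$. Let $d_j^*(u_j)$ be the lexicographically least maximizer for a given $u_j$, which is a Borel function. Since $\Phi=0$,
$$\sum_j\varphi_j(y)h_j=\sum_ja_jh_j\qquad\text{for every }y .$$
As $\varphi_j\ge0$ on $\mathcal Y$, this gives (9) with $\sum_ja_jh_j$ in the middle. Evaluating each inequality at the steady state of its inputs, where $g=0$, gives (10) with the same middle term. That term must then equal $\min_u\max_d\lambda^\top F$. ∎

In an affine game, $p$ is also a difference of convex functions of $\lambda$. The next lemma is an explicit case of the mixing principle of [20].

**Lemma 4.** *If the game is affine, there is a function $\Theta(z,\lambda)$ such that*
$$\lambda\mapsto p(z,\lambda)^\top x-\Theta(z,\lambda)$$
*is concave for all $z\in\mathcal B$ and $x\in\mathcal Y\cup(-\mathcal Y)$. Uniformly over $\|\lambda\|\le1$, $\Theta$ is bounded and Lipschitz in $z\in\mathcal B$.*

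*Proof.* Each $h_j$ is attained at a pair of vertices. Inserting these in (5) shows that $p(z,\lambda)=L_v(z)\lambda$ for some vertex $v$ of $\mathcal U\times\mathcal D$, where
$$L_v(z)=-\Big(\sum_jb_jg_j(z,v_j)^\top\Big)^{-1}\sum_jb_jf_j(z,v_j)^\top .$$
These matrices are Lipschitz on $\mathcal B$. With $R=\max_{y\in\mathcal Y}\|y\|$, define
$$\Theta(z,\lambda)=R\sum_{\{v,w\}}\|(L_v(z)-L_w(z))\lambda\|,$$
summing over pairs of vertices.

Restrict to a line with direction $\xi$. There $p$ is a continuous selection of finitely many affine functions, so it is piecewise affine. At a breakpoint $\lambda$ where it passes from $L_v$ to $L_w$, we have $(L_v-L_w)\lambda=0$. The slope of $p^\top x$ increases there by at most $R\|(L_v-L_w)\xi\|$. The slope of the $\{v,w\}$ term of $\Theta$ increases by twice this amount. Since every term of $\Theta$ is convex, $p^\top x-\Theta$ is concave on the line. ∎

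### B. Intermediate Lemmas

These two lemmas prepare the counterexamples. At an operating point, let $B$ be the matrix with columns $\beta_r=\phi_r(y^0)\nu_r$. The matrix $J=\sum_r\kappa_r^0\nu_r\nabla\phi_r(y^0)^\top$ is invertible. Hence $B$ has rank $n$, and the gradients $\nabla\phi_r(y^0)$ span $\mathbb R^n$. In particular, $\delta\ge0$.

**Lemma 5.** *Let $(\kappa^0,y^0)$ be an operating point. Every state sufficiently near $y^0$ belongs to a nearby operating point. For small $\eta>0$, there is an ellipsoid $\mathcal Y$ centered at $y^0$, of diameter $O(\eta)$, with the following property. If all $|k_r-\kappa_r^0|\le2\eta$, then the fast dynamics contract on $\mathcal Y$, and Assumptions 2 and 3 hold. Moreover,*
$$y^*(\kappa^0+\eta w)=y^0-\eta J^{-1}Bw+O(\eta^2)\qquad(\|w\|_\infty\le2). \tag{12}$$

*Proof.* The implicit function theorem gives a branch of steady states with derivative $-J^{-1}B$. This derivative is surjective, which proves the first claim.

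Let $P\succ0$ solve $J^\top P+PJ=-I$, and put $x=y-y^0$. In fast time, the derivative of $x^\top Px$ near $x=0$ is at most $-\|x\|^2+C\|x\|(\eta+\|x\|^2)$. For a large fixed $R_0$ and all small $\eta$, this is negative on the boundary of $\mathcal Y=\{x^\top Px\le R_0^2\eta^2\}$. So $\mathcal Y$ is invariant.

For small $\eta$, we also have $\phi_r>0$ and $D_yG^\top P+PD_yG\preceq-I/2$ on $\mathcal Y$. The flow therefore contracts this convex set. Constant rates have exactly one steady state in it, which is nondegenerate and lies on the branch above. ∎

**Lemma 6.** *Arbitrarily near any operating point there is another, again written $(\kappa^0,y^0)$, for which the following holds.*

*(a) If $\delta>0$, some $\chi\in\operatorname{span}\{\phi_r\}$ satisfies $\chi(y^0+x)=x^\top Qx+O(\|x\|^3)$, with $Q$ symmetric and nonzero.*

*(b) If $\delta=0$ and the network is not local, some combination $\chi$ of two rate laws in one group satisfies $\chi(y^0)=0$ and $\nabla\chi(y^0)\ne0$.*

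*Proof.* (a) Choose $n$ rate laws $\psi$ that form coordinates near $y^0$. Since $\delta>0$, some $\phi_r$ is not an affine function of $\psi$ on $\Omega$. By analyticity, it is not one on any open subset. Its Hessian in the coordinates $\psi$ is thus nonzero at points arbitrarily near $y^0$. Move to such a point by Lemma 5. Let $\chi$ be $\phi_r$ minus its first-order Taylor polynomial in $\psi$.

(b) Some group contains $r,r'$ for which $\phi_{r'}/\phi_r$ is not constant near $y^0$. Move to a point where this ratio has nonzero gradient. If its value there is $c$, take $\chi=\phi_{r'}-c\phi_r$. ∎

### C. Proof of Lemma 1

*Step 1: coupling the games.* Divide $[t,0]$ at times $t_i=t+i\tau$, with $\tau\le1$. A subscript $i$ denotes a value at $t_i$, and $\Delta_i$ denotes an increment over $[t_i,t_{i+1}]$. Put
$$e=\pm(\mathbf z-\bar{\mathbf z}),\qquad x=\pm\mathbf y,$$
with the upper sign for (a) and the lower sign for (b). Then $e_0=0$ and
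$$\|\Delta_i\mathbf z\|+\|\Delta_ie\|+\varepsilon\|\Delta_ix\|\le C\tau. \tag{13}$$

At time $t_i$, choose $\lambda_i$ as a function of $(e_i,x_i,z_i)$, by a rule given below. Take $p_i,u_i^*,d_i^*$ from Lemma 3 at $(z_i,\lambda_i)$. On $[t_i,t_{i+1})$, set

- for (a): $\mathbf u=u_i^*$, $\mathbf d=\gamma[\mathbf u]$, and $\bar{\mathbf d}(s)=d_i^*(\bar{\mathbf u}(s))$;
- for (b): $\bar{\mathbf u}=u_i^*$, $\bar{\mathbf d}=\bar\gamma[\bar{\mathbf u}]$, and $\mathbf d(s)=d_i^*(\mathbf u(s))$.

In (a), the recursion is well defined because $\gamma$ is non-anticipative. The states at $t_i$ depend on $\bar{\mathbf u}$ only through its past. So $\bar\gamma:\bar{\mathbf u}\mapsto\bar{\mathbf d}$ is a strategy. Likewise, $\gamma:\mathbf u\mapsto\mathbf d$ is a strategy in (b).

For (a), integrate the left inequality of (9) and the right inequality of (10) over one step. Only the slow states need to be frozen at $z_i$, because (9) holds for every $y$. We obtain
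$$\lambda_i^\top\Delta_i\mathbf z+\varepsilon p_i^\top\Delta_i\mathbf y\le\tau H(z_i,\lambda_i)+C\|\lambda_i\|\tau^2,$$
$$\lambda_i^\top\Delta_i\bar{\mathbf z}\ge\tau H(z_i,\lambda_i)-C\|\lambda_i\|\tau(\|e_i\|+\tau).$$
For (b), the other halves of (9) and (10) give the reverse estimates. In both cases,
$$\lambda_i^\top\Delta_ie+\varepsilon p_i^\top\Delta_ix\le C\|\lambda_i\|\tau(\|e_i\|+\tau). \tag{14}$$

*Step 2: general games.* Take $\lambda_i=e_i$, which is bounded. By (13) and (14),
$$\tfrac12\|e_{i+1}\|^2-\tfrac12\|e_i\|^2\le C\tau\|e_i\|^2+C\tau^2-\varepsilon p_i^\top\Delta_ix .$$
By (8), $\|p_i\|\le C$ and $\|p_{i+1}-p_i\|\le C\tau$. Since $x$ is bounded, summation by parts gives $|\sum_{i<l}p_i^\top\Delta_ix|\le C$ for every $l$. The discrete Gronwall inequality then yields
$$\max_{[t,0]}\|e\|\le C\sqrt{\varepsilon+\tau}. \tag{15}$$
Choosing $\tau\le\varepsilon$ proves the general case.

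*Step 3: affine games.* We now let $\lambda_i$ depend on the fast state as well. For $\|\lambda\|\le1$, define
$$\Lambda_i(\lambda)=\lambda^\top e_i+\varepsilon\Big[p(z_i,\lambda)^\top x_i-\Theta(z_i,\lambda)-\tfrac12\|\lambda\|^2\Big].$$
Let $\lambda_i$ be its maximizer and $\Psi_i$ its maximum. The bracket is bounded, so $|\Psi_i-\|e_i\||\le C\varepsilon$. By Lemma 4, $\Lambda_i$ is $\varepsilon$-strongly concave, so
$$\Lambda_i(\lambda)\le\Psi_i-\tfrac\varepsilon2\|\lambda-\lambda_i\|^2 .$$
Both $p$ and $\Theta$ are Lipschitz in $z$. Using this, and then (8) and (13), we find
$$\begin{aligned}\Lambda_{i+1}(\lambda)&\le\Lambda_i(\lambda)+\lambda^\top\Delta_ie+\varepsilon p(z_i,\lambda)^\top\Delta_ix+C\varepsilon\tau\\&\le\Psi_i-\tfrac\varepsilon2\|\lambda-\lambda_i\|^2+C\tau\|\lambda-\lambda_i\|+\lambda_i^\top\Delta_ie+\varepsilon p_i^\top\Delta_ix+C\varepsilon\tau .\end{aligned}$$
Maximizing over $\lambda$ and applying (14) gives
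$$\Psi_{i+1}\le\Psi_i+C\tau\big(\|e_i\|+\tau+\varepsilon+\tau/\varepsilon\big).$$
Choose $\tau\le\varepsilon^2$. Summing gives $\|e_l\|\le C\varepsilon+C\tau\sum_{i<l}\|e_i\|$, so $\|e_l\|\le C\varepsilon$ by Gronwall's inequality. Between sampling times, $e$ changes by at most $C\tau$. ∎

### D. Proof of Theorem 2

The controller simulates a reduced trajectory $\bar{\mathbf z}$, starting from $z$. At $t_i$ it measures $z_i$, sets $\lambda_i=z_i-\bar z_i$, and holds the input $u_i^*$.

The dynamic programming principle [21] states that
$$\bar V(t_i,\bar z_i)=\sup_{\bar\gamma}\inf_{\bar{\mathbf u}}\bar V\big(t_{i+1},\bar{\mathbf z}^{\bar{\mathbf u},\bar\gamma}(t_{i+1})\big).$$
Apply it to the strategy $\bar{\mathbf u}\mapsto d_i^*(\bar{\mathbf u})$, which the controller knows at $t_i$. It can thus choose $\bar{\mathbf u}$ on the next step so that $\bar V(t_{i+1},\bar z_{i+1})\le\bar V(t_i,\bar z_i)+\tau^2$. Hence $\ell(\bar{\mathbf z}(0))\le\bar V(t,z)+T\tau$.

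The derivation of (15) in case (a) holds for any signal $\mathbf d$. Since $\ell$ is Lipschitz, the result follows. ∎

### E. Proof of Lemma 2

We build a game whose reduced model has a gap between its min-max and max-min, although the SP system has none.

Take the operating point and $\chi$ from Lemma 6, and $\mathcal Y$ from Lemma 5. Let $a,b\in[-1,1]^{m+2}$ have components indexed by $0,\dots,m$ and one extra index $*$. For $\theta\in(0,1)$, put $w=\theta a+b$ and $k_r=\kappa_r^0+\eta w_r$. The components with index $r$ belong to group $j(r)$.

In case (a) of Lemma 6, set $\dot{\mathbf z}=\chi(\mathbf y)$, leaving the extra components unused. In case (b), set $\dot{\mathbf z}=\eta w_*\chi(\mathbf y)$, and assign the extra components to the group that defines $\chi$. Both systems have the form (2)–(3) and are affine in $(a,b)$. By (12),
$$F(a,b)=\eta^2q(\theta a+b)+O(\eta^3)$$
for a quadratic form $q$. This form is nonzero because $J^{-1}B$ is surjective. Changing the sign of $\chi$ if necessary, $q$ has a positive maximum $M$ on the cube, attained at some $b^*$.

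For every $a$, the average of $q(\theta a+b^*)$ and $q(\theta a-b^*)$ is $M+\theta^2q(a)$. For every $b$, the reply $a=-b$ gives $(1-\theta)^2q(b)$. Hence
$$\min_a\max_bq(\theta a+b)\ge M-C\theta^2,\qquad\max_b\min_aq(\theta a+b)\le(1-\theta)^2M .$$
Choosing first $\theta$ and then $\eta$ small, we obtain
$$\Delta:=\min_a\max_bF-\max_b\min_aF>0 .$$

In the first game, $a$ is the control and $b$ is the disturbance. In the second, the roles are exchanged and the sign of $\dot{\mathbf z}$ is reversed. Since $F$ does not depend on $z$, the reduced values at $z=0$ are $|t|\min_a\max_bF$ and $-|t|\max_b\min_aF$. They sum to $\Delta|t|$.

Let $Z$ be the terminal slow state under the first dynamics, and let $\alpha$ range over strategies for the player holding $a$. The two SP values are
$$\sup_\gamma\inf_{\mathbf a}Z\qquad\text{and}\qquad-\inf_\alpha\sup_{\mathbf b}Z .$$
For bounded Lipschitz data and compact input sets, Isaacs' condition implies $\sup_\gamma\inf_{\mathbf a}Z=\inf_\alpha\sup_{\mathbf b}Z$ [21]. The SP dynamics are affine in $(a,b)$, so that condition holds. The data can be cut off outside the bounded region that trajectories visit. The SP values therefore sum to zero, which proves the lemma. ∎

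### F. Proof of Theorem 3

Take $\chi$ and $Q$ from Lemma 6(a). Controllability is an open condition, so it survives the change of operating point. Following the frequency test of [15], define
$$X_r(\omega)=(\mathrm i\omega I-J)^{-1}\beta_r,\qquad\pi_r(\omega)=X_r(\omega)^*QX_r(\omega).$$

We claim that some $\pi_r$ is not constant. Otherwise all vanish identically, since they tend to zero at infinity. Let $W$ be the symmetric solution of $J^\top W+WJ=-Q$, and put $E_r(\zeta)=\beta_r^\top W(\zeta I-J)^{-1}\beta_r$. From $JX_r=\mathrm i\omega X_r-\beta_r$ we get $\pi_r(\omega)=2\operatorname{Re}E_r(\mathrm i\omega)$. Hence $E_r(\zeta)=-E_r(-\zeta)$.

The two sides have their poles in opposite open half-planes and vanish at infinity, so $E_r=0$. Thus $\beta_r^\top WJ^l\beta_r=0$ for all $l\ge0$, and controllability gives $W\beta_r=0$. The $\beta_r$ span $\mathbb R^n$, so $W=0$ and $Q=0$, a contradiction.

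After changing the sign of $\chi$ if necessary, there are therefore $r$ and $\omega>0$ with $\mu:=\pi_r(\omega)-\pi_r(0)>0$. Set $k_r=\kappa_r^0+\eta d$, keep the other rates at $\kappa^0$, and let
$$\dot{\mathbf z}=\chi(\mathbf y)-\eta^2\pi_r(0)\,\mathbf d^2\,\frac{\phi_r(\mathbf y)}{\phi_r(y^0)}-\frac{\eta^2\mu}4 .$$
The game is admissible by Lemma 5, and (12) gives $F=-\eta^2\mu/4+O(\eta^3)$.

Now take $\mathbf d=\cos\omega\sigma$, where $\sigma=(s-t)/\varepsilon$. On $\mathcal Y$, the deviation $x=\mathbf y-y^0$ satisfies
$$dx/d\sigma=Jx+\eta\beta_r\cos\omega\sigma+O(\eta^2).$$
So $x=\eta\operatorname{Re}(X_r(\omega)e^{\mathrm i\omega\sigma})+O(\eta^2)$, up to an exponentially decaying transient. The mean of $\chi(\mathbf y)$ is $\eta^2\pi_r(\omega)/2+O(\eta^3)$, and the mean of $\mathbf d^2$ is $1/2$. Therefore
$$\mathbf z(0)\ge|t|\big(\eta^2\mu/4-C\eta^3\big)-C\varepsilon .$$
A small fixed $\eta$ gives both inequalities.

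It remains to treat mass-action networks. Let $D$ be diagonal and near $I$. Move $y^0$ to $D^{-1}y^0$, and rescale $\kappa^0$ to preserve every flux $\kappa_r\phi_r$. This gives an operating point with Jacobian $JD$.

Fix $\nu_r\ne0$. If $(JD,\nu_r)$ is uncontrollable, there are a nonzero $w\in\mathbb C^n$ and $\zeta\ne0$ with
$$w^\top JD=\zeta w^\top,\qquad w^\top\nu_r=0 .$$
Let $\mathcal I$ be the support of $w$. Then $w$ lies in a proper subspace of $\mathbb C^{\mathcal I}$ that does not depend on $D$. For full support, this follows from $w^\top\nu_r=0$. Otherwise, $(w^\top J)_l=0$ for all $l\notin\mathcal I$, and irreducibility makes one of these equations nontrivial.

For $l\in\mathcal I$, we have $D_{ll}=\zeta w_l/(w^\top J)_l$. These $|\mathcal I|$ numbers are rational functions of $\zeta$ and the direction of $w$, which together have at most $|\mathcal I|-1$ parameters. So $D$ lies in a proper algebraic set. There are finitely many choices of $r$ and $\mathcal I$, and almost every $D$ near $I$ avoids all of these sets. ∎

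### G. Proof of Theorem 4

Let $\Pi_1,\Pi_2$ be rational column-stochastic $N\times N$ matrices, $\xi$ a rational probability vector, and $c$ a rational vector. Call a word $a_1\cdots a_L$ in $\{1,2\}$, with $L\ge0$, *positive* if $c^\top\Pi_{a_L}\cdots\Pi_{a_1}\xi>0$. Whether a positive word exists is undecidable. This is the strict threshold problem for probabilistic automata [22], with the threshold subtracted from each entry of the acceptance vector.

Use two layers $\mathbf y^1,\mathbf y^2\in\mathbb R^N$ and six inputs:
$$\begin{aligned}\varepsilon\dot{\mathbf y}^1&=\mathbf d_{\rm in}\xi-(3N+\mathbf d_{11}+\mathbf d_{12})\mathbf y^1+(\mathbf d_{21}\Pi_1+\mathbf d_{22}\Pi_2)\mathbf y^2,\\\varepsilon\dot{\mathbf y}^2&=-(3N+\mathbf d_{21}+\mathbf d_{22})\mathbf y^2+(\mathbf d_{11}\Pi_1+\mathbf d_{12}\Pi_2)\mathbf y^1,\\\dot{\mathbf z}&=\mathbf d_{\rm out}\,c^\top(\mathbf y^1+\mathbf y^2).\end{aligned}$$
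Since $\|\Pi_a\|\le\sqrt N$, we have $A+A^\top\prec0$. The nonnegative vectors of total mass at most $1$ form an invariant set $\mathcal Y$. So this is an admissible game on a first-order network with one group.

Suppose there is no positive word. The closed convex cone generated by all vectors $\Pi_{a_L}\cdots\Pi_{a_1}\xi$ is preserved by both matrices, and $c^\top$ is nonpositive on it. Starting from $y=0$, both layers stay in this cone, by Picard iteration of the variation-of-constants formula. The same holds for the steady states, which are limits of such solutions. Since $d_{\rm out}=0$ is allowed, $V_\varepsilon(-1,0,0)=\bar V(-1,0)=0$.

Suppose there is a positive word. Work in fast time from $y=0$, with one input at $1$ and the others at $0$. First apply $d_{\rm in}$ for one unit of time. Then apply $d_{1a_1},d_{2a_2},d_{1a_3},\dots$, each for time $\sigma$. As $\sigma\to\infty$, the vector $e^{3NL\sigma}(y^1+y^2)$ tends to a positive multiple of $\Pi_{a_L}\cdots\Pi_{a_1}\xi$.

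Fix $\sigma$ so that $c^\top(y^1+y^2)>0$, and then apply $d_{\rm out}$ for one unit. This increases $z$ by $\varepsilon\Gamma$, with $\Gamma>0$ independent of $\varepsilon$. Preceding the sequence by a long enough rest makes the increase at least $\varepsilon\Gamma/2$ from every state of $\mathcal Y$. Repeating it gives $\liminf V_\varepsilon(-1,0,0)>0$.

Finally, $F$ is a rational function of $d$. So whether $\bar V(-1,0)=\max_dF(d)$ is positive is decidable by quantifier elimination over the reals. If it is positive, a positive word exists. If not, it is zero, and $V_\varepsilon(-1,0,0)$ converges to it exactly when there is no positive word. A test for convergence would therefore decide the threshold problem. ∎
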